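# Over-parameterized Tree Tensor Network Regression via Undamped Alternating Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a low-rank tensor by a tree tensor network whose bond dimensions overestimate the unknown true ranks. This covers the tensor train, Tucker and hierarchical Tucker formats. The local convergence theory of alternating least squares (ALS) assumes exact ranks. The known over-parameterized guarantees, for the Tucker format, deteriorate with the order of the tensor. We show that a sweep of undamped preconditioned core updates is an orthogonal projection onto a linear space that contains the target up to second order. This gives linear convergence on every tree, for arbitrary rank overestimates and every restricted isometry constant below one. The rate, the radius of convergence and the noise amplification do not depend on the order. We also prove that unmodified ALS converges linearly with overestimated ranks. For Gaussian regression we obtain a complete procedure whose sample size is free of the condition number and whose final error depends only on the true ranks.

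## I. Introduction

Tree tensor networks [2], [3] are used as supervised learning models [4] and as models of deep architectures [5]. The basic estimation problem is to recover a tensor $X_\star$ from observations

$$y_i=\langle A_i,X_\star\rangle+\varepsilon_i,\qquad i=1,\dots,m. \tag{1}$$

One writes the estimate $X$ as a contraction of small cores $C_1,\dots,C_d$, placed on the vertices of a tree, and minimizes

$$g(X)=\frac1{2m}\sum_{i=1}^m(\langle A_i,X\rangle-y_i)^2. \tag{2}$$

The standard method is ALS, which optimizes one core at a time [6]. Three difficulties arise in the analysis of such methods.

- **Unknown ranks.** Every edge has its own rank, so in practice some bond dimensions are too large. The target is then a singular point of the model. Already for matrices, this can make gradient descent sublinear [11].
- **High order.** Rank truncation is only quasi-optimal, with a factor of order $\sqrt d$ [2], [3]. Such factors enter both the sample size and the radius of convergence.
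- **Poor conditioning.** Let $\sigma$ be the smallest nonzero singular value of the edge unfoldings of $X_\star$, and let $\kappa=\|X_\star\|_F/\sigma$. Guarantees for spectral initialization ask for a sample size that grows with $\kappa^2$ [9], [10].

### A. What is known for exact and overestimated ranks

Rohwedder and Uschmajew [7] proved local linear convergence of ALS for tensor trains (TT) with correctly chosen ranks. Exact ranks are also assumed for scaled gradient descent in the Tucker format [9] and for factorized gradient descent in the TT format [8]. Luo and Zhang [10] allow overestimated Tucker ranks, using Riemannian methods. Their conditions become stricter as the order $p$ grows. This leaves the following question: **do alternating methods converge linearly on tree tensor networks with overestimated ranks, and can the guarantee be independent of the order?**

*Table I. Local linear convergence results. Here $\delta$ is the restricted isometry constant.*

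| Work | Format | Overestimated ranks | Scope |
|---|---|---|---|
| [7] | TT | no | asymptotic result for ALS |
| [8] | TT | no | rate depends on order and conditioning |
| [9] | Tucker | no | order three, small $\delta$ |
| [10] | Tucker | yes | $\delta=O(p^{-1/2})$, radius $O(\sigma/p)$ |
| Theorem 3 | any tree | yes | any $\delta<1$, radius $\frac\sigma4\sqrt{\frac{1-\delta}{1+\delta}}$ |
| Theorem 4 | any tree | yes | explicit rate and radius for ALS |

### B. Alternating helps: a sweep is a projection

Our starting point is an idea of Liu, Han, Tang, Tang and Wang [1] for matrix sensing. When two factors are updated in turn, no product of two increments appears. The preconditioner can then be a plain pseudoinverse, however degenerate the factors are.

To carry this over, let $J_v$ be the linear map $C_v\mapsto X$ obtained by fixing the other cores. The matrix $J_v^*J_v$ is a Kronecker product of an identity and one small Gram matrix for each edge at $v$. The update

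$$C_v\leftarrow C_v-(J_v^*J_v)^\dagger J_v^*G$$

subtracts from $X$ the orthogonal projection of $G$ onto $\operatorname{range}J_v$. We apply it at every vertex, using one gradient of $g$ for the whole sweep.

> **Algorithm 1: Alternating preconditioned sweeps**
>
> **Input:** cores representing $X^0$, and a step size $\eta$. Vertices are numbered in depth-first post-order.
>
> For $t=0,1,\dots$:
> 1. Set $Y=X^t-\eta\nabla g(X^t)$.
> 2. For $v=1,\dots,d$, set $C_v\leftarrow C_v-(J_v^*J_v)^\dagger J_v^*(X-Y)$, with $X$ and $J_v$ formed from the current cores.
> 3. Let $X^{t+1}$ be the resulting tensor.

**Theorem 1 (Informal).** *Let $g$ have restricted condition number $\chi$, and let all bond dimensions be at least the true ranks. From any start within $\sigma/(4\sqrt\chi)$ of $X_\star$, Algorithm 1 contracts the error by $1-1/\chi$ per sweep until it reaches the noise level. ALS also converges linearly, from a neighborhood whose radius does not depend on the tree.*

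The contributions are as follows.

- We prove a convergence theorem for over-parameterized tree networks whose constants do not depend on the tree or the ranks. Its radius is optimal up to an absolute factor.
- We remove the exact-rank assumption from the local theory of ALS. For tensor trains, ALS halves the error in each sweep once $\delta\lesssim1/\log d$.
- For Gaussian regression we add an initialization whose sample size is free of $\kappa$, and a step that identifies the true ranks. No sample splitting is used.

## II. Related work

**Preconditioning.** Damped preconditioners restore linear convergence for over-parameterized matrices [11]. Alternating scaled updates appear in [21], and [1] proposed alternation as a substitute for damping. We take this idea from [1], but use none of its theorems.

**Tensor recovery.** Besides the works in Table I, Rauhut, Schneider and Stojanac [12] analyze iterative hard thresholding under an additional hypothesis on the truncation step. Cai, Li and Xia [13] treat TT completion at exact rank and prove a local perturbation bound for TT-SVD with order-dependent constants. Lemma 4 below has absolute constants. Mode-by-mode perturbation arguments related to our Lemma 1 are used for TT orthogonal iteration in [17].

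**Alternating sweeps.** The view of ALS as correction on moving subspaces is developed in [19]. On a path, the inner loop of Algorithm 1 is essentially the projector-splitting step of [14], and it is related to randomized TT-SVD [18]. The robustness of such steps to small singular values is known for time integration [15], [16]. What is new here is the contraction estimate. Our ALS proofs also use the telescoping argument for cyclic block descent [22] and the dyadic argument that gives logarithmic factors for Gauss–Seidel iteration [20].

## III. Main results

### A. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Frobenius norm and $P_S$ for the orthogonal projection onto $S$. Fix a rooted tree with $d\ge2$ vertices in depth-first post-order. The root is $d$, and the subtree of $v$ is an interval of indices ending at $v$.

Tensors lie in $\mathcal H=\bigotimes_v\mathbb R^{n_v}$, where $n_v=1$ is allowed. A path rooted at one end gives the TT format. A star gives the Tucker format, and a binary tree gives the hierarchical Tucker format.

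For $v<d$, the edge above $v$ splits $\mathcal H$ as $I_v\otimes O_v$, where $I_v$ collects the modes in the subtree of $v$. Let $X^{(v)}$ be the corresponding unfolding. For $k=(k_v)_{v<d}$, put

$$\mathcal M_k=\{X:\operatorname{rank}X^{(v)}\le k_v\text{ for all }v<d\},\qquad 
\|G\|_{(k)}=\sup_{Z\in\mathcal M_k,\ \|Z\|\le1}\langle G,Z\rangle .$$

The set $\mathcal M_k$ consists of the tensors represented by networks with bond dimensions $k$. Such a network gives factorizations $X^{(v)}=L_vR_v^\top$ with $k_v$ columns. Here $L_v$ contracts the cores in the subtree of $v$, and $R_v$ contracts the rest. The number of parameters is

$$D_k=\sum_v n_vk_v\prod_{c\text{ child of }v}k_c,$$

where the factor $k_v$ is omitted at the root.

Throughout, $X_\star\ne0$ has ranks $r_v\le k_v$, and $\sigma=\min_{v<d}\sigma_{r_v}(X_\star^{(v)})$.

**Definition 1.** A differentiable function $g$ is *$(\mu,L_g)$-regular* if its restriction to every linear subspace contained in $\mathcal M_{4k}$ is $\mu$-strongly convex and $L_g$-smooth, with $\mu>0$. We set

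$$\chi=L_g/\mu,\qquad \zeta=\|\nabla g(X_\star)\|_{(4k)}.$$

For the loss (2), $(1-\delta,1+\delta)$-regularity is exactly the restricted isometry property on $\mathcal M_{4k}$ with constant $\delta$.

**Nested spaces.** Subspaces $U_v\subseteq I_v$, $v<d$, are *nested* if

$$U_v\subseteq\tilde U_v:=\mathbb R^{n_v}\otimes\bigotimes_{c\text{ child of }v}U_c.$$

The projections $P_{U_v}\otimes I$ then commute. Let $\Pi_v$ be the product of the first $v$ of them, with $\Pi_0=I$.

The vertices $1,\dots,v-1$ form a union of maximal complete subtrees: those of the children of $v$, and possibly others. Hence

$$\operatorname{range}\Pi_{v-1}=\tilde U_v\otimes O_v',\qquad \operatorname{range}\Pi_v=U_v\otimes O_v'. \tag{3}$$

Here $O_v'\subseteq O_v$ is the tensor product of the spaces $U_c$ at the roots of those other subtrees and the spaces $\mathbb R^{n_u}$, $u>v$.

**Truncation.** The sequential hierarchical SVD chooses, for $v=1,\dots,d-1$, the space $U_v$ spanned by $\min(k_v,\dim\tilde U_v)$ leading left singular vectors of $(\Pi_{v-1}Y)^{(v)}$, taken in $\tilde U_v$. It returns $\operatorname{Trunc}_k(Y)=\Pi_{d-1}Y\in\mathcal M_k$.

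### B. Main theorem for tensor regression

Put

$$\mathcal E_k=\nu\sqrt{\frac{D_{4k}\log d}{m}},\qquad \bar r=\sum_{v<d}r_v,\qquad q=\max_{v<d}\dim O_v,\qquad \Lambda=D_{4k}\log(dm\dim\mathcal H).$$

**Theorem 2.** *In (1), let all entries of the $A_i$ be independent $\mathcal N(0,1)$ variables, and let the $\varepsilon_i\sim\mathcal N(0,\nu^2)$ be independent of them and of each other. There are absolute constants $C_0,C_1$ such that, if*

$$m\ge C_0(1+\nu^2/\sigma^2)D_{4k}\log d,$$

*then the following hold with probability at least $1-C_0e^{-D_r}$.*

*(a) From every network with $\|X^0-X_\star\|\le\sigma/6$, Algorithm 1 with $\eta=1$ satisfies*

$$\|X^t-X_\star\|\le2^{-t}\|X^0-X_\star\|+C_1\mathcal E_k .$$

*(b) Suppose also that $m\ge C_0(1+\nu^2/\sigma^2)\,\bar r(\sqrt{q\Lambda}+\Lambda)$. Start at $X=0$ and repeat $X\leftarrow\operatorname{Trunc}_k(X-\nabla g(X))$ at least $\log_2(10\kappa)$ times. The result is within $\sigma/6$ of $X_\star$.*

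*(c) In (a), let $\lambda>0$ satisfy $30C_1\mathcal E_k\le\lambda\le\sigma/2$, and let $t\ge\log_2(\sigma/\lambda)$. Then each $(X^t)^{(v)}$ has exactly $r_v$ singular values above $\lambda$. Restarted from $\operatorname{Trunc}_r(X^t)$ with bond dimensions $r$, Algorithm 1 has error at most $2^{-j}\sigma+C_1\mathcal E_r$ after $j$ sweeps.*

**Recovery error.** We have $D_{4r}\le16D_r$ for tensor trains and $D_{4r}\le64D_r$ for binary trees. In these formats the final squared error is $O(\nu^2D_r\log d/m)$. This is the parametric rate of the true network, up to $\log d$.

**Initialization.** At bounded order, ranks and noise-to-signal ratio, with mode size $n$, part (b) needs $\tilde O(n^{p/2})$ samples. Luo and Zhang [10] give low-degree evidence that efficient algorithms need this many without a warm start. Their spectral initialization carries a factor $\kappa^2$. Part (b) replaces it by a polynomial in the ranks, which is an improvement for ill-conditioned targets. The iteration in (b) is the hard thresholding method of [12], analyzed here without their additional hypothesis.

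**Step size.** The step size is one for every tree, rank and target.

### C. Extension to general losses and to ALS

The next results are deterministic. They do not require $X_\star$ to minimize $g$.

**Theorem 3.** *Let $g$ be $(\mu,L_g)$-regular, and suppose*

$$\|X^0-X_\star\|\le\frac{\sigma}{4\sqrt\chi},\qquad \zeta\le\frac{\mu\sigma}{8\sqrt\chi}.$$

*Then Algorithm 1 with $\eta=2/(L_g+\mu)$ satisfies*

$$\|X^t-X_\star\|\le(1-1/\chi)^t\|X^0-X_\star\|+2\zeta/\mu .$$

We next consider methods that consult $g$ at every core.

> **Algorithm 2: Core-by-core minimization**
>
> In each sweep, for $v=1,\dots,d$, perform one of the following.
> - **ALS:** replace $C_v$ by any minimizer of $g$ with the other cores fixed.
> - **Gradient update:** set $C_v\leftarrow C_v-L_g^{-1}(J_v^*J_v)^\dagger J_v^*\nabla g(X)$.

For $d=2$, the gradient version is the method of [1].

**Theorem 4.** *(a) Let $g$ be $(\mu,L_g)$-regular, $\|X^0-X_\star\|\le\sigma/(8\chi)$ and $\zeta\le\mu\sigma/(10\sqrt\chi)$. On every tree, Algorithm 2 satisfies*

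$$\|X^t-X_\star\|^2\le4\chi\Big(1-\frac1{9\chi d}\Big)^t\|X^0-X_\star\|^2+\frac{12\zeta^2}{\mu^2}.$$

*(b) In the TT format, let $g$ be quadratic and $(1-\delta,1+\delta)$-regular with $\delta\le1/(24\lceil\log_2d\rceil)$. If $\|X^0-X_\star\|\le\sigma/2$ and $\zeta\le\sigma/8$, then ALS satisfies*

$$\|X^t-X_\star\|\le2^{-t}\|X^0-X_\star\|+4\zeta .$$

For Gaussian measurements, the isometry condition in (b) holds with high probability once $m\gtrsim D_k\log^3d$; see Appendix D. The root may change between sweeps, so back-and-forth TT sweeps are covered.

**Remark 1 (The radius in Theorem 3 is optimal in order).** Fix $\chi>1$ and consider $2\times2$ matrices with $k=r=1$. Let $X_\star=uu^\top$ with $u=(\cos\phi,\sin\phi)^\top$, so that $\sigma=1$. Put $X=\cos^2\!\phi\;e_1e_1^\top$, $E=X-X_\star$ and $F=-e_2e_2^\top$.

The angle between $E$ and $F$ has cosine $\sin\phi/\sqrt{1+\cos^2\phi}$. Choose $\phi\in(0,\pi/2)$ so that this equals $2\sqrt\chi/(\chi+1)$. There are then orthonormal matrices $a,b$ with $E\propto\sqrt\chi\,a+b$ and $F\propto a+\sqrt\chi\,b$. Let $H$ have eigenvalue $\chi$ on $b$ and $1$ on $b^\perp$.

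The loss $\frac12\langle Z-X_\star,H(Z-X_\star)\rangle$ is $(1,\chi)$-regular, and its gradient at $X$ is a multiple of $F$. So $X$ is a fixed point of both algorithms. Yet $\|E\|=\sin\phi\sqrt{1+\cos^2\phi}\le4/\sqrt\chi$.

## IV. Key idea and proof sketch

### A. The role of exact ranks in previous works

At exact rank, the spaces $\operatorname{range}J_v$ vary smoothly near the solution, and ALS can be linearized [7], [19]. With surplus ranks, an arbitrarily small change of the tensor can rotate these spaces by a right angle.

One might instead try to show that each update captures a fixed share of the error, as in [1, Lemma 3]. This is not true in general. Take $X_\star=e_1e_1^\top$, $R=(\cos\phi,\sin\phi)^\top$ and $L=X_\star R$. The error has norm $|\sin\phi|$, while $(LR^\top-X_\star)R=0$. Progress must therefore be measured over a whole sweep.

### B. How alternating helps: no damping and no loss in the order

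We work with the spaces that a sweep actually visits, and never compare them with those of another sweep. Given nested $U_v$ and subspaces $W_v\subseteq O'_v$, define

$$T_v=(\tilde U_v\ominus U_v)\otimes W_v\quad(v<d),\qquad T_d=\tilde U_d,\qquad T=T_1+\dots+T_d.$$

Put $\Theta_v=\Pi_{v-1}-\Pi_v$. Let $V_v^\star$ be the row space of $X_\star^{(v)}$, and set

$$s_v=\|(I-P_{W_v})P_{V_v^\star}\|_{\rm op},\qquad s=\max_{v<d}s_v.$$

Enlarging $W_v$ can only decrease $s_v$, so surplus directions do no harm.

**Lemma 1.** *The spaces $T_v$ are mutually orthogonal. For $v<d$, we have $T_v\subseteq\operatorname{range}\Theta_v$ and*

$$\|P_{T_v}X_\star\|^2\ge(1-s_v^2)\|\Theta_vX_\star\|^2. \tag{4}$$

*Moreover, every $Z\in T_d$ satisfies*

$$\|X_\star-P_TX_\star\|\le s\,\|Z-X_\star\|. \tag{5}$$

*Proof.* See Appendix A.

Only the largest angle enters (5), because the errors at different edges are orthogonal pieces of one vector. This is what removes the dependence on $d$.

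### C. Proof outline

Consider one sweep, with any rule for choosing the new cores. Let $X_0$ be its starting tensor and $X_v$ the tensor after update $v$. Let $U_v$ and $W_v$ be the column spaces of $L_v$ and $R_v$ just after that update, and let $S_v=\operatorname{range}J_v$ at that time. Put

$$\mathbb S=\operatorname{span}(X_\star)+S_1+\dots+S_d.$$

**Lemma 2.**

1. *The $U_v$ are nested and $W_v\subseteq O_v'$. We have $S_v=\tilde U_v\otimes W_v$ for $v<d$, and $S_d=T_d$.*
2. *$X_{v-1},X_v\in S_v$ for all $v$, and $P_{T_v}X_v=0$ for $v<d$.*
3. *$\mathbb S\subseteq\mathcal M_{4k}$.*
4. *$s_v\le\|X_{v-1}-X_\star\|/\sigma$. In the TT format, also $s_v\le\|X_0-X_\star\|/\sigma$.*

*Proof.* See Appendix A.

Thus the whole sweep takes place in one linear space on which $g$ is strongly convex and smooth.

**Lemma 3.** *A sweep of Algorithm 1 satisfies $X_d=P_TY$. Let $e=\|X_0-X_\star\|$ and $w=\|P_{\mathbb S}(Y-X_\star)\|$. If $e+2w<\sigma$, then*

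$$\|X_d-X_\star\|\le\frac{w}{\sqrt{1-(e+2w)^2/\sigma^2}}.$$

*Proof.* See Appendix A.

The quantity $w$ is the error after an ordinary gradient step on $\mathbb S$. This gives Theorem 3 (Appendix B). For Algorithm 2 we must also control how the gradient changes during the sweep (Appendix C). Theorem 2 follows from Theorem 3, two truncation estimates and Gaussian concentration (Appendix D).

## V. Conclusion

Overestimated ranks do not obstruct the local linear convergence of alternating methods on tree tensor networks. With one gradient per sweep, the guarantee is independent of the size of the tree. The results are theoretical and assume exact arithmetic. We do not know the best dependence on $d$ in Theorem 4(a). Sampling by entries or point evaluations is not covered; rank overestimation raises further difficulties there [25].

## Appendix

We use three standard facts [23, Section 2.1]. Let $f$ be $\mu$-strongly convex and $L_g$-smooth on a Euclidean space.

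- **(F1)** The map $x\mapsto x-\frac{2}{L_g+\mu}\nabla f(x)$ is $\frac{L_g-\mu}{L_g+\mu}$-Lipschitz.
- **(F2)** $\|\nabla f(x)-\nabla f(z)\|^2\le2L_g[f(x)-f(z)-\langle\nabla f(z),x-z\rangle]$.
- **(F3)** $f(x)-\min f\le\|\nabla f(x)\|^2/(2\mu)$.

### A. Proof of Lemmas 1–3

**Lemma 1.** The projections $\Theta_1,\dots,\Theta_{d-1},\Pi_{d-1}$ are mutually orthogonal and sum to $I$. The last has range $T_d$. By (3),

$$\Theta_v=P_{\tilde U_v\ominus U_v}\otimes P_{O_v'},$$

so its range contains $T_v$. This proves orthogonality.

Let $M=P_{\tilde U_v\ominus U_v}X_\star^{(v)}$. Every row of $M$ lies in $V_v^\star$. Hence

$$\|P_{T_v}X_\star\|^2=\|MP_{W_v}\|^2\ge(1-s_v^2)\|M\|^2\ge(1-s_v^2)\|MP_{O_v'}\|^2,$$

which is (4). Consequently

$$\|X_\star-P_TX_\star\|^2=\sum_{v<d}\big(\|\Theta_vX_\star\|^2-\|P_{T_v}X_\star\|^2\big)\le s^2\|X_\star-\Pi_{d-1}X_\star\|^2.$$

The last norm is the distance from $X_\star$ to $T_d$, which gives (5). ∎

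**Lemma 2.** (1) After update $v$, the cores in its subtree do not change again. The relation

$$L_v=\Big(I\otimes\bigotimes_{c\text{ child of }v}L_c\Big)C_v$$

gives nestedness and the formula for $S_v$. A completed subtree with root $c$, lying outside the subtree of $v$, enters $R_v$ only through its final factor $L_c$. Hence $W_v\subseteq O_v'$.

(2) Both tensors are images under $J_v$. The columns of $X_v^{(v)}$ lie in $U_v$, so $P_{T_v}X_v=0$.

(3) Fix $v<d$ and let $\{a,\dots,v\}$ be its subtree. Take $Z\in S_u$.

- If $u<a$, the columns of $Z^{(v)}$ lie in the column space of the old $L_v$.
- If $a\le u\le v$, its rows lie in $W_v$, since $R_v$ is constant during these updates.
- If $u>v$, its columns lie in $U_v$.

Each of these three spaces has dimension at most $k_v$. Every element of $\mathbb S$ therefore has rank at most $3k_v+r_v$ at this edge.

(4) If the rows of $Z^{(v)}$ lie in $W_v$, then

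$$\sigma s_v\le\|X_\star^{(v)}(I-P_{W_v})\|_{\rm op}=\|(X_\star-Z)^{(v)}(I-P_{W_v})\|_{\rm op}\le\|Z-X_\star\|.$$

This applies to $Z=X_{v-1}$. In the TT format, $R_v$ contains only old cores, so it also applies to $Z=X_0$. ∎

**Lemma 3.** Since $X_{v-1}\in S_v$, the update gives

$$X_v=X_{v-1}-P_{S_v}(X_{v-1}-Y)=P_{S_v}Y.$$

For $v<d$ it follows that $P_{T_v}Y=P_{T_v}X_v=0$. Hence $P_TY=P_{T_d}Y=X_d$. By (5) and $T\subseteq\mathbb S$,

$$\|X_d-X_\star\|^2=\|P_T(Y-X_\star)\|^2+\|X_\star-P_TX_\star\|^2\le w^2+s^2\|X_d-X_\star\|^2.$$

It remains to bound $s$. Put $Y'=P_{\mathbb S}Y$. Then $X_v=P_{S_v}Y'$ and $X_{v-1}\in S_v$, so $\|X_v-Y'\|$ is nonincreasing in $v$. Its initial value is at most $e+w$. Thus $\|X_v-X_\star\|\le e+2w$ for all $v$, and Lemma 2 gives $s\le(e+2w)/\sigma$. ∎

### B. Proof of Theorem 3

Let $b=\sigma/(4\sqrt\chi)$, so that $\zeta\le\mu b/2$. Suppose a sweep starts with error $e\le b$. Both $X_0$ and $X_\star$ lie in $\mathbb S\subseteq\mathcal M_{4k}$. Applying (F1) to $g|_{\mathbb S}$ gives

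$$w\le\frac{(L_g-\mu)e+2\zeta}{L_g+\mu}\le b.$$

For $\chi\ge1$,

$$\frac{(e+2w)^2}{\sigma^2}\le\frac9{16\chi}\le\frac{2\chi+1}{(\chi+1)^2}=1-\Big(\frac{\chi}{\chi+1}\Big)^2.$$

Lemma 3 now yields

$$\|X_d-X_\star\|\le\frac{\chi+1}{\chi}\,w\le\Big(1-\frac1\chi\Big)e+\frac{2\zeta}{L_g}\le b.$$

The hypothesis on $e$ is preserved, and summing the geometric series completes the proof. ∎

### C. Proof of Theorem 4

Put $\Phi(Z)=g(Z)-g(X_\star)+\zeta^2/\mu$. For $Z\in\mathbb S$ we have $|\langle\nabla g(X_\star),Z-X_\star\rangle|\le\zeta\|Z-X_\star\|$. Regularity and Young's inequality give

$$\frac\mu4\|Z-X_\star\|^2\le\Phi(Z)\le L_g\|Z-X_\star\|^2+\frac{3\zeta^2}{2\mu}. \tag{6}$$

**Part (a).** Within one sweep, let $G_v=P_{\mathbb S}\nabla g(X_v)$ and $\gamma_v=g(X_{v-1})-g(X_v)$. Both kinds of update satisfy

$$\|P_{S_v}G_{v-1}\|^2\le2L_g\gamma_v,\qquad\|G_v-G_{v-1}\|^2\le2L_g\gamma_v. \tag{7}$$

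For the gradient update, the first bound is the descent lemma. The second follows from

$$\|G_v-G_{v-1}\|\le L_g\|X_v-X_{v-1}\|=\|P_{S_v}G_{v-1}\|.$$

For ALS, the first bound holds because exact minimization does at least as well as a gradient step. The second is (F2), because $G_v\perp S_v$.

In particular, $\Phi$ never increases. The hypotheses and (6) give $\Phi(X^0)\le\mu\sigma^2/(32\chi)$. By (6) and Lemma 2, every sweep has $s^2\le1/(8\chi)$.

Write

$$P_TG_d=\sum_{v=1}^dP_{T_v}G_{v-1}+\sum_{u=1}^dP_{T_1+\dots+T_u}(G_u-G_{u-1}).$$

The terms of the first sum are orthogonal, and $T_v\subseteq S_v$. By (7) and Cauchy–Schwarz,

$$\|P_TG_d\|^2\le2L_g(1+\sqrt d)^2\sum_v\gamma_v\le8L_gd\,[\Phi(X_0)-\Phi(X_d)].$$

Since $X_d\in T$, applying (F3) on $T$ gives

$$\Phi(X_d)-\Phi(P_TX_\star)\le4\chi d\,[\Phi(X_0)-\Phi(X_d)].$$

On the other hand, (5) and (6) give

$$\Phi(P_TX_\star)\le L_gs^2\|X_d-X_\star\|^2+\frac{3\zeta^2}{2\mu}\le\frac12\Phi(X_d)+\frac{3\zeta^2}{2\mu}.$$

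Combining the last two displays,

$$\Phi(X_d)-\frac{3\zeta^2}\mu\le\frac{8\chi d}{1+8\chi d}\Big(\Phi(X_0)-\frac{3\zeta^2}\mu\Big).$$

Iterate this inequality. Then use $\Phi(X^0)-3\zeta^2/\mu\le L_g\|X^0-X_\star\|^2$ and the lower bound in (6). This proves (a).

**Part (b).** Let $\ell=\lceil\log_2d\rceil$. For vectors $z_v$ and an interval $\mathcal I$ of indices, define

$$\operatorname{var}(z;\mathcal I)^2=\max\sum_j\Big\|\sum_{v\in\mathcal I_j}z_v\Big\|^2,$$

where the maximum is over families of disjoint subintervals $\mathcal I_j\subseteq\mathcal I$. If the $P_u$ are mutually orthogonal projections and $|\mathcal I|\le d$, then

$$\Big\|\sum_{u,v\in\mathcal I,\ u<v}P_uz_v\Big\|\le\ell\operatorname{var}(z;\mathcal I). \tag{8}$$

To see this, bisect $\mathcal I$ recursively and group the pairs by the level at which they are separated. Each interval at a given level contributes $(\sum_{u\text{ in left half}}P_u)(\sum_{v\text{ in right half}}z_v)$. These contributions are orthogonal, so each level has norm at most $\operatorname{var}(z;\mathcal I)$. There are at most $\ell$ levels. The same bound holds for the sum over $u>v$.

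*Step 1: the optimality conditions.* Put $E_v=X_v-X_\star$, $\Delta_v=X_v-X_{v-1}$ and $e=\|E_0\|$. On $\mathbb S$,

$$P_{\mathbb S}\nabla g(Z)=(I-K)(Z-X_\star)+G_\star,\qquad\|K\|_{\rm op}\le\delta,\quad\|G_\star\|\le\zeta.$$

Exact minimization means that

$$P_{S_v}E_v=P_{S_v}(KE_v-G_\star). \tag{9}$$

Strong convexity and (6) give $\frac\mu2\sum_v\|\Delta_v\|^2\le\Phi(X_0)$. Since $\delta\le1/24$, it follows that

$$\Big(\sum_v\|\Delta_v\|^2\Big)^{1/2}\le2(e+\zeta). \tag{10}$$

*Step 2: the variation of the sweep.* Let $B_v=U_v\otimes W_v$ for $1\le v<d$, and let $B_0=\{0\}$. On a path, $W_v\subseteq\mathbb R^{n_{v+1}}\otimes W_{v+1}$, with $W_d=\mathbb R$. Thus $B_v\subseteq S_v\cap S_{v+1}$.

Define $F_v=S_v\ominus B_{v-1}$. For $v\ge2$,

$$F_v=U_{v-1}\otimes\big((\mathbb R^{n_v}\otimes W_v)\ominus W_{v-1}\big).$$

This space is orthogonal to $I_{v-1}\otimes W_{v-1}$, which contains $S_u$ for all $u<v$. So the $F_v$ are mutually orthogonal. For $v<d$, the two decompositions $S_v=T_v\oplus B_v=F_v\oplus B_{v-1}$ give

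$$P_{B_v}-P_{B_{v-1}}=P_{F_v}-P_{T_v}.$$

Project (9) at $v-1$ and at $v$ onto $B_{v-1}$ and subtract. This gives $P_{B_{v-1}}\Delta_v=P_{B_{v-1}}K\Delta_v$, which is trivial for $v=1$. Since $\Delta_v\in S_v$, an interval $\mathcal I$ with first index $a$ satisfies

$$\sum_{v\in\mathcal I}\Delta_v=\sum_{v\in\mathcal I}P_{F_v}\Delta_v+P_{B_{a-1}}K\sum_{v\in\mathcal I}\Delta_v+\sum_{u,v\in\mathcal I,\ u<v}(P_{F_u}-P_{T_u})K\Delta_v.$$

By (8), the norm of this sum is at most

$$\Big(\sum_{v\in\mathcal I}\|\Delta_v\|^2\Big)^{1/2}+\delta(1+2\ell)\operatorname{var}(\Delta;\mathcal I).$$

Let $\mathcal V=\operatorname{var}(\Delta;[1,d])$. The squared variations of disjoint intervals sum to at most $\mathcal V^2$. Minkowski's inequality and (10) therefore give

$$\mathcal V\le2(e+\zeta)+\delta(1+2\ell)\mathcal V.$$

As $\delta(1+2\ell)\le1/2$, we obtain $\mathcal V\le4(e+\zeta)$.

*Step 3: contraction.* For $v<d$, both $X_d$ and $X_v$ are orthogonal to $T_v$. Hence $P_{T_v}E_d=P_{T_v}E_v$ for every $v\le d$. By (9),

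$$P_TE_d=P_T(KE_0-G_\star)+\sum_{u\le v}P_{T_v}K\Delta_u.$$

The terms with $u=v$ contribute at most $\delta\mathcal V$, and (8) bounds the others by $\delta\ell\mathcal V$. Thus

$$\|P_TE_d\|\le\delta e+\zeta+4\delta(1+\ell)(e+\zeta)\le\tfrac38e+\tfrac43\zeta.$$

If $e\le\sigma/2$, then $s\le1/2$ by Lemma 2. Since $X_d\in T_d$, inequality (5) gives

$$\|E_d\|\le\tfrac2{\sqrt3}\|P_TE_d\|\le e/2+2\zeta\le\sigma/2.$$

Induction over the sweeps proves (b). ∎

### D. Proof of Theorem 2

We first prove two deterministic facts about truncation.

**Lemma 4.** *If $\|Y-X_\star\|\le\sigma/4$, then $\|\operatorname{Trunc}_r(Y)-X_\star\|\le\sqrt2\,\|Y-X_\star\|$.*

*Proof.* Put $N=Y-X_\star$. Let $W_v$ be the leading $r_v$-dimensional right singular space of $(\Pi_{v-1}Y)^{(v)}$, paired with $U_v$. We show by induction that $W_v\subseteq O'_v$, $P_{T_v}Y=0$ and $s_v^2\le1/2$.

Suppose this holds for all $u<v$. Inequality (4), whose proof involves only one edge, gives

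$$\|\Theta_uX_\star\|\le\sqrt2\,\|P_{T_u}N\|\le\sqrt2\,\|\Theta_uN\|.$$

Therefore $Z=\Pi_{v-1}Y$ satisfies

$$\|Z-X_\star\|^2=\|\Pi_{v-1}N\|^2+\sum_{u<v}\|\Theta_uX_\star\|^2\le2\|N\|^2. \tag{11}$$

By Weyl's inequality, $Z^{(v)}$ has rank at least $r_v$, and $\sigma_{r_v+1}(Z^{(v)})\le\sqrt2\|N\|$. So $W_v$ lies in its row space, and hence in $O'_v$. The pairing of singular vectors gives $P_{T_v}Y=P_{T_v}Z=0$. Finally,

$$\sigma s_v\le\|X_\star^{(v)}(I-P_{W_v})\|_{\rm op}\le\|Z-X_\star\|+\sigma_{r_v+1}(Z^{(v)})\le2\sqrt2\|N\|\le\sigma/\sqrt2.$$

This closes the induction. The claim is (11) with $v=d$. ∎

For $v<d$, let $\mathcal Q_v$ be the set of projections $Q=xx^\top\otimes P_{O'_v}$. Here $U_1,\dots,U_{v-1}$ range over nested spaces with the dimensions used by $\operatorname{Trunc}_k$, and $x\in\tilde U_v$ is a unit vector. All members of $\mathcal Q_v$ have the same rank, which is at most $q$.

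**Lemma 5.** *Let $Y=X_\star+N$ and $\omega=\|N\|_{(k)}$. Suppose that $\|QN\|^2-\|Q'N\|^2\le\beta$ for all $v<d$ and $Q,Q'\in\mathcal Q_v$. Then*

$$\|\operatorname{Trunc}_k(Y)-X_\star\|^2\le\bar r(5\omega^2+2\beta).$$

*Proof.* Consider step $v$ of the truncation. If $U_v=\tilde U_v$, then $\Theta_v=0$. Otherwise $\dim\tilde U_v>k_v$. For a unit vector $x\in\tilde U_v$, write $Q_x=xx^\top\otimes P_{O_v'}$.

We have $Q_xX_\star\in\mathcal M_k$. For edges $u\le v$ this follows from the form of the range of $Q_x$. Across an edge $u>v$, the operator $Q_x$ is a tensor product, so it cannot raise the rank.

The vectors $x'\in\tilde U_v$ with $x'^\top X_\star^{(v)}=0$ form a subspace of codimension at most $r_v\le k_v$. By Courant–Fischer, some such unit vector satisfies

$$\|Q_{x'}N\|=\|Q_{x'}Y\|\ge\sigma_{k_v+1}\big((\Pi_{v-1}Y)^{(v)}\big)\ge\|Q_xY\|$$

for every unit $x\in\tilde U_v\ominus U_v$. With $a=\|Q_xX_\star\|$, we also have

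$$\|Q_xY\|^2\ge a^2-2a\omega+\|Q_xN\|^2.$$

Hence $a^2\le2a\omega+\beta$, and so $a^2\le4\omega^2+2\beta$.

This bounds the squared operator norm of $(\Theta_vX_\star)^{(v)}$, a matrix of rank at most $r_v$. Summing over $v$ gives $\|X_\star-\Pi_{d-1}X_\star\|^2\le\bar r(4\omega^2+2\beta)$. Adding $\|\Pi_{d-1}N\|^2\le\omega^2$ completes the proof. ∎

Below, $C$ denotes an absolute constant that may change from line to line.

**Covering numbers.** A tensor in the unit ball of $\mathcal M_k$ has a representation whose non-root cores have operator norm at most one and whose root core has norm at most one. Contraction is multilinear and bounded by the product of these norms. Covering each core to accuracy $\epsilon/d$ therefore gives an $\epsilon$-cover of size $(3d/\epsilon)^{D_k}$, as in [12].

Each $Q\in\mathcal Q_v$ equals $VV^\top$ for an isometry $V$ assembled from such cores and identity factors. So $\mathcal Q_v$ has an operator-norm cover of size $(Cd/\epsilon)^{D_k}$. At the cost of doubling the radius, the centers can be taken inside the sets.

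**Part (a).** Let $\Gamma$ be a standard Gaussian tensor. By Dudley's inequality and the covering bound,

$$\mathsf w:=\mathbb E\|\Gamma\|_{(4k)}\le C\sqrt{D_{4k}\log d}.$$

Let $\mathcal A(Z)=(\langle A_i,Z\rangle)_{i\le m}$. The matrix deviation inequality [24, Section 9.1] and Gaussian concentration [24, Section 5.2] state that each of the bounds

$$\sup_{Z\in\mathcal M_{4k},\ \|Z\|=1}\big|\|\mathcal A(Z)\|-\sqrt m\big|\le C(\mathsf w+\sqrt\tau),\qquad \|\Gamma\|_{(4k)}\le\mathsf w+C\sqrt\tau$$

holds with probability at least $1-2e^{-\tau}$. Take $\tau=D_{4k}$. The first bound gives the isometry constant $\delta\le C\sqrt{D_{4k}\log d/m}$. For large $C_0$, the loss is thus $(2/3,4/3)$-regular.

Given the noise vector $\varepsilon$, the gradient $\nabla g(X_\star)$ has the law of $\|\varepsilon\|\Gamma/m$. Also $\|\varepsilon\|\le C\nu\sqrt m$ with probability at least $1-e^{-m}$. Hence $\zeta\le C\mathcal E_k$. For large $C_0$, Theorem 3 applies with $\chi=2$ and proves (a).

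**Part (b).** Write $\varepsilon_i=\nu\xi_i$ with standard Gaussian $\xi_i$. Let $\bar A_i=(A_i,-\xi_i)\in\mathcal H\oplus\mathbb R$ and $\hat\Sigma=m^{-1}\sum_i\bar A_i\bar A_i^\top$.

For an iterate $X$, put $E=X-X_\star\in\mathcal M_{2k}$. The tensor $N=X-\nabla g(X)-X_\star$ is the $\mathcal H$-component of $(I-\hat\Sigma)(E,\nu)$. By homogeneity, it suffices to study this component for unit vectors $\bar E=(E,\nu')\in\mathcal M_{2k}\times\mathbb R$.

Fix such a vector $\bar E$, a unit tensor $Z\in\mathcal M_k$ and a projection $Q\in\mathcal Q_v$. Let $z_i=\langle\bar A_i,\bar E\rangle$. Splitting each $\bar A_i$ along $\bar E$ and its orthogonal complement shows that, jointly with $z$, the tensor $N$ has the law of

$$\alpha E-\frac{\|z\|}{m}\Gamma,\qquad \alpha=1-\frac{\|z\|^2}{m}+\frac{\|z\|}{m}\langle\bar\Gamma,\bar E\rangle.$$

Here $\bar\Gamma$ is standard Gaussian and independent of $z$, and $\Gamma$ is its $\mathcal H$-component.

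For $1\le\tau\le m$, Gaussian and chi-square tail bounds give, with probability at least $1-Ce^{-\tau}$,

$$|\alpha|\le C\sqrt{\tau/m},\qquad\|z\|^2\le Cm,$$

$$|\langle\Gamma,Z\rangle|+|\langle\Gamma,QE\rangle|\le C\sqrt\tau,\qquad \big|\|Q\Gamma\|^2-\operatorname{rank}Q\big|\le C(\sqrt{q\tau}+\tau).$$

Expanding the square, we obtain

$$|\langle N,Z\rangle|\le C\sqrt{\frac\tau m},\qquad
\Big|\|QN\|^2-\frac{\|z\|^2}{m^2}\operatorname{rank}Q\Big|\le C\,\frac{\sqrt{q\tau}+\tau}{m}. \tag{12}$$

We now make (12) uniform. Let $h=\dim\mathcal H$. With probability at least $1-e^{-m}$, we have $\|\hat\Sigma\|_{\rm op}\le\operatorname{tr}\hat\Sigma\le Ch$. Since $\|z\|^2/m=\langle\bar E,\hat\Sigma\bar E\rangle$, both left sides of (12) are then $Ch^2$-Lipschitz in $(\bar E,Z,Q)$.

Nets of radius $1/(mh^2)$, for all $v$ together, contain at most $e^{C\Lambda}$ triples. Take $\tau$ to be a sufficiently large constant multiple of $\Lambda$. This is at most $m$ when $C_0$ is large. A union bound proves (12), with a larger constant, for all triples simultaneously. The failure probability is at most $Ce^{-\Lambda}$.

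The centering term in (12) is the same for all $Q\in\mathcal Q_v$. Lemma 5 therefore shows that successive iterates $X$ and $X_+$ satisfy

$$\|X_+-X_\star\|^2\le\theta\big(\|X-X_\star\|^2+\nu^2\big),\qquad\theta=C\,\frac{\bar r(\sqrt{q\Lambda}+\Lambda)}{m}.$$

For large $C_0$, we have $\theta\le1/4$ and $2\theta\nu^2\le\sigma^2/100$. After $j\ge\log_2(10\kappa)$ steps, the squared error is at most

$$4^{-j}\|X_\star\|^2+2\theta\nu^2\le\sigma^2/50<(\sigma/6)^2.$$

**Part (c).** By (a),

$$\|X^t-X_\star\|\le\lambda/6+\lambda/30=\lambda/5\le\sigma/10.$$

By Weyl's inequality, the first $r_v$ singular values of $(X^t)^{(v)}$ are at least $9\sigma/10>\lambda$, and the others are at most $\lambda/5$. Lemma 4 gives

$$\|\operatorname{Trunc}_r(X^t)-X_\star\|\le\sqrt2\,\sigma/10<\sigma/6.$$

Apply (a) with $r$ in place of $k$. Its conclusion holds for all starting networks simultaneously, so the same data can be reused. The failure probabilities of the three parts sum to at most $C_0e^{-D_r}$. ∎
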